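\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\barW}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator*{\avg}{avg}

\title{One potential function suffices to prove that shallow ReLU networks
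learn at polylogarithmic width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Telgarsky proved that, when the limiting tangent kernel separates the
data, gradient descent on a two-layer ReLU network of polylogarithmic width
reaches arbitrarily small training and test error. Their proof combines three
concentration lemmas, a regret inequality, and a perceptron argument. This paper
obtains their optimization theorem from one exponential moment and one
telescoping sum, with no loss in any constant. Their test error bounds for
gradient descent and stochastic gradient descent then take a paragraph each. The
proof has no union bound over the training set and never shows that the
finite-width features are separable. As a result it gives more: the required
width does not depend on the sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}

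A wide network stays close to its linearization during training, and this makes
it possible to study gradient descent through the neural tangent kernel (NTK) of
\citet{jacot}. Early guarantees of this type needed polynomially many hidden
units. \citet{jt} showed that classification is much cheaper. If the limiting
kernel separates $n$ examples with margin $\gamma$, then a width of order
$(\ln(n/\delta)+\ln^2(1/\eps))/\gamma^8$ gives logistic risk $\eps$ with failure
probability $O(\delta)$, and a test error bound follows.

Their proof, however, follows the trajectory twice. A regret inequality against
a reference matrix bounds the risk, and a perceptron argument along a separating
direction bounds the motion of each hidden unit. The second pass needs a
finite-width margin on every example at every step. Together the two passes rest
on three separate events at initialization.

\paragraph{Our contributions.}
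We show that the second pass is unnecessary. The regret inequality comes from a
tangent line of the loss, evaluated at the margin of the reference matrix. We
evaluate this line at a point lower by a fixed amount. The same inequality then
bounds the motion of the hidden units as well as the risk, and it asks only that
one average over the data be small. The paper is arranged as follows.
\begin{description}
\item[Section~\ref{sec:erm}] proves the empirical risk and weight motion
guarantees of \citet[Theorem~2.2]{jt}, with their constants and with $n$ removed
from the logarithm (cf.\ Theorem~\ref{thm:erm}). There are two lemmas, one
probabilistic and one deterministic. Beyond the inequalities of Markov, Jensen
and Cauchy--Schwarz, the only outside tool is Hoeffding's lemma.

\item[Section~\ref{sec:gen}] deduces their test error bound (cf.\
Theorem~\ref{thm:gen} and Corollary~\ref{cor:gen}). This step is a textbook
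Rademacher calculation, and we do it as they do.

\item[Section~\ref{sec:sgd}] obtains their guarantee for stochastic gradient
descent (SGD) from the same two lemmas, without a martingale Bernstein
inequality (cf.\ Theorem~\ref{thm:sgd}).

\item[Section~\ref{sec:sep}] shows that finite-width separability, the first
step of the original proof, can be false at widths where the new proof applies.

\item[Section~\ref{sec:open}] lists two remaining questions.
\end{description}

\subsection{Related work}

The closest work is \citep{jt}. From it we take the setting, the reference
matrix $\barW$, the use of homogeneity in expanding $\|W_t-\barW\|_F^2$, and the
fact that the summed loss derivatives bound the motion of each unit. We do not
need its finite-width margin lemma, its high-probability count of unstable
units, its bound on the initial output through Gaussian concentration of
Lipschitz functions, or its argument in the style of \citet{novikoff}. The
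margin assumption goes back to \citet{nitanda}. The observation that only units
with small initial preactivation can change sign is standard \citep{liliang,du}.

Several other proofs of polylogarithmic width have appeared since.
\citet{chen} treat deep networks by bounding the linearization error uniformly
on a ball. \citet{jlt} simplify the descent analysis for shallow networks, using
a multiplicative property of the logistic loss and a linearization lemma on a
Frobenius ball. Both ask for a width of about the eighth power of the norm of
the reference model, which raises the powers of the logarithms in the original
theorem. \citet{lei} improve the test error to $\widetilde O(1/(n\gamma^2))$
through a finer study of activation patterns; we do not pursue that rate.
\citet{munteanu} and \citet{telgarsky} study smaller widths in terms of
$\gamma$, but change the initialization or train both layers.

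The nearest antecedent of our shifted tangent line is due to \citet{wu}, who
extend the theorem of Ji and Telgarsky to large step sizes. They split the
reference point into two parts, and use the margin of one part on every example
to cancel the second-order term of the regret inequality. We also turn spare
margin into a negative multiple of the loss derivative. We use that term to
confine the hidden units, and we shift a scalar inside the loss, so no
separating direction is needed. In the linear case, the idea that the distance
to a scaled separator pays for every update is a classical proof of perceptron
convergence \citep[Chapter~5]{duda}.

\subsection{Notation}

An example is a pair $(x,y)\in\R^d\times\{-1,+1\}$ with $\|x\|_2=1$. With
$\sigma(z):=\max\{0,z\}$, and $W\in\R^{m\times d}$ having rows $w_s$, the
network is
\[
  f(x;W):=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(\ip{w_s}{x}).
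\]
The signs $a_s$ are uniform on $\{-1,+1\}$ and are never trained. The rows of
the $t$-th iterate $W_t$ are $w_{s,t}$, and $w_{s,0}\sim\cN(0,I_d)$. The signs
and the initial rows are independent of each other and of the data.

Given examples $(x_i,y_i)_{i=1}^n$, write $p_i(W):=y_if(x_i;W)$. As usual,
$\nabla p_i(W)$ denotes the matrix with rows
$y_ia_s\one[\ip{w_s}{x_i}>0]\,x_i/\sqrt m$. Each row has norm at most
$1/\sqrt m$, and we have the homogeneity identity
$\ip{\nabla p_i(W)}{W}=p_i(W)$.

The loss $\ell(z):=\ln(1+e^{-z})$ is convex. The function
$g(z):=-\ell'(z)=1/(1+e^z)$ is $\frac14$-Lipschitz, takes values in $[0,1]$, and
satisfies $g(z)\le\ell(z)\le e^{-z}$. The empirical risk is
$\hR(W):=\frac1n\sum_i\ell(p_i(W))$.

Step $t$ uses a nonempty batch $B_t\subseteq\{1,\dots,n\}$. Writing $\avg$ for
the arithmetic mean, the update is
\begin{equation}\label{eq:update}
  W_{t+1}:=W_t+\eta\avg_{i\in B_t}g(p_i(W_t))\,\nabla p_i(W_t),
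\end{equation}
and we set
\[
  R_t:=\avg_{i\in B_t}\ell(p_i(W_t)),\qquad
  Q_t:=\avg_{i\in B_t}g(p_i(W_t)).
\]
Gradient descent is the case $B_t=\{1,\dots,n\}$, where $R_t=\hR(W_t)$. Other
batches are needed only in Section~\ref{sec:sgd}.

\section{Empirical risk minimization}\label{sec:erm}

Here the examples are fixed, and the only randomness is in the initialization.
The hypothesis on the data is that of \citet[Assumption~2.1]{jt}.

\begin{assumption}\label{ass:sample}
There are $\gamma>0$ and a measurable map $\bar v$ from $\R^d$ to the closed
unit ball of $\R^d$ such that every training example $(x,y)$ satisfies
\begin{equation}\label{eq:margin}
  \E_{w\sim\cN(0,I_d)}\Big[y\ip{\bar v(w)}{x}\,\one[\ip wx>0]\Big]\ge\gamma.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:erm}
Suppose Assumption~\ref{ass:sample} holds. Fix $\eps\in(0,1)$,
$\delta\in(0,1/3)$ and $\eta\in(0,1]$, and take any $\lambda,m,T$ with
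\begin{equation}\label{eq:params}
  \lambda\ge\frac4\gamma\Big(\sqrt{2\ln(1/\delta)}+\ln(4/\eps)\Big),\qquad
  m\ge\frac{4096\lambda^2}{\gamma^6},\qquad
  T=\Big\lceil\frac{2\lambda^2}{\eta\eps}\Big\rceil.
\end{equation}
With probability at least $1-\delta$, gradient descent satisfies
\[
  \frac1T\sum_{t<T}\hR(W_t)\le\eps
  \qquad\text{and}\qquad
  \max_{t\le T}\,\max_{s\le m}\|w_{s,t}-w_{s,0}\|_2
  \le\frac{4\lambda}{\gamma\sqrt m}.
\]
\end{theorem}

Theorem~2.2 of \citet{jt} follows on choosing
$\lambda=\frac4\gamma\big(\sqrt{2\ln(4n/\delta)}+\ln(4/\eps)\big)$, and its
failure probability improves from $3\delta$ to $\delta$. With the smallest
$\lambda$ allowed by \eqref{eq:params}, neither the width nor the number of
steps depends on $n$.

The next two subsections state the two lemmas behind the theorem.
Appendix~\ref{app:erm} contains the entire proof. We use the abbreviations
\[
  \theta:=\sqrt{2\ln(1/\delta)},\qquad
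  \kappa:=\frac{\gamma\lambda}4,\qquad
  r:=\frac\lambda{\sqrt m},\qquad
  \rho:=\frac{4r}\gamma.
\]
Condition \eqref{eq:margin} forces $\gamma\le1$, and so \eqref{eq:params} gives
\begin{equation}\label{eq:consts}
  \lambda\ge\theta\ge1,\qquad
  \kappa\ge\theta+\ln(4/\eps),\qquad
  r\le\rho\le\gamma^2/16,\qquad
  2\lambda^2\le\eta\eps T\le4\lambda^2.
\end{equation}

\subsection{One property at initialization}

Define a neighborhood $\cW$ of the initialization, and a reference matrix
$\barW$ with rows $\bar w_s$, by
\[
  \cW:=\Big\{W:\max_s\|w_s-w_{s,0}\|_2\le\rho\Big\},\qquad
  \bar w_s:=w_{s,0}+r\,a_s\bar v(w_{s,0}).
\]
Thus $\|W_0-\barW\|_F\le\lambda$. Let
\[
  h_i:=\min_{W\in\cW}\ip{\nabla p_i(W)}{\barW}
\]
be the worst margin of $\barW$ on example $i$, over the finitely many activation
patterns that occur in $\cW$. We need just one fact about the initialization.

\begin{lemma}\label{lem:init}
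Under the hypotheses of Theorem~\ref{thm:erm}, with probability at least
$1-\delta$,
\[
  \frac1n\sum_{i=1}^ne^{\kappa-h_i}\le\frac\eps8.
\]
\end{lemma}

Since $\cW$ constrains each row separately, the worst case can be taken unit by
unit, before any probability is used. This bounds $h_i$ below by a sum of
i.i.d.\ terms with total mean at least $3\kappa$. One exponential moment of that
sum gives the lemma.

\subsection{One potential for gradient descent}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:descent}
Take the parameters of Theorem~\ref{thm:erm}, and let
$H_t:=\avg_{i\in B_t}e^{\kappa-h_i}$. If $\sum_{t<T}H_t\le T\eps/8$, then for
every $t\le T$,
\[
  \eta\sum_{\tau<t}\big(R_\tau+2\kappa Q_\tau\big)\le2\lambda^2
  \qquad\text{and}\qquad W_t\in\cW.
\]
\end{lemma}

The proof expands $\|W_t-\barW\|_F^2$ and applies one scalar inequality. For any
real $p$ and $h$, the tangent to $\ell$ at $p$ lies below $\ell$ at the point
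$h-\kappa$, so
\begin{equation}\label{eq:tangent}
  \ell(p)+\kappa\,g(p)+g(p)(p-h)\;\le\;\ell(h-\kappa)\;\le\;e^{\kappa-h}.
\end{equation}
Each term on the left has a job.
\begin{enumerate}
\item The term $g(p)(p-h)$ bounds the first-order change of the potential, and
the changes telescope.
\item The term $\ell(p)$ sums to the risk.
\item The term $\kappa g(p)$ gives
$\eta\sum_\tau Q_\tau\le\lambda^2/\kappa=4\lambda/\gamma$, which keeps the
iterates in $\cW$.
\end{enumerate}
The last bound is exactly what the perceptron argument supplies in \citep{jt}.
Without the shift by $\kappa$, the potential gives only
$\eta\sum_\tau Q_\tau\le\eta\sum_\tau R_\tau\le2\lambda^2$, which would cost
additional logarithmic factors in the width and in the test error.

\section{Generalization}\label{sec:gen}

Now let the examples be drawn i.i.d.\ from a distribution $\cD$, and write
$\err(W):=\Prob_{(x,y)\sim\cD}[yf(x;W)\le0]$. The margin condition is imposed on
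the distribution, as in \citep[Assumption~3.1]{jt}.

\begin{assumption}\label{ass:dist}
There are $\gamma$ and $\bar v$ as in Assumption~\ref{ass:sample} for which
\eqref{eq:margin} holds at $\cD$-almost every $(x,y)$.
\end{assumption}

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{ass:dist} holds, and take the parameters of
Theorem~\ref{thm:erm}. Let $k<T$ minimize $\hR(W_k)$ along gradient descent.
With probability at least $1-2\delta$ over the sample and the initialization,
\[
  \err(W_k)\le2\eps+\frac{4\lambda}{\gamma\sqrt n}
  +2\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
\end{theorem}

With the $\lambda$ of \citet{jt}, the first two terms equal those of their
Theorem~3.2, while the third term and the failure probability are smaller.
Applying Theorem~\ref{thm:gen} with $\eps/4$, $\delta/3$ and the smallest
permitted $\lambda$ gives their Corollary~3.3 in the following form.

\begin{corollary}\label{cor:gen}
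Suppose Assumption~\ref{ass:dist} holds. Let $\eps,\delta\in(0,1)$,
$\eta\in(0,1]$ and $L:=\ln(2/\delta)+\ln^2(2/\eps)$. There is an absolute
constant $C$ such that, if
\[
  n\ge\frac{CL}{\gamma^4\eps^2}\qquad\text{and}\qquad m\ge\frac{CL}{\gamma^8},
\]
then with probability at least $1-\delta$, the iterate of least empirical risk
among the first $\Theta(L/(\eta\gamma^2\eps))$ has test error at most $\eps$.
\end{corollary}

Theorem~\ref{thm:erm} places $W_k$ in $\cW$, a set that does not depend on the
sample. It therefore suffices to bound the Rademacher complexity of the networks
with weights in $\cW$, which splits over the hidden units. This is the route of
\citet{jt}, who take from \citet{caogu} the use of $g$ as a bounded surrogate
for the error. Appendix~\ref{app:gen} gives the calculation.

\section{Stochastic gradient descent}\label{sec:sgd}

Online SGD draws a fresh example from $\cD$ at each step. Its first $T$ steps
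are the update \eqref{eq:update} with $n=T$ i.i.d.\ examples and $B_t=\{t+1\}$.

\begin{theorem}\label{thm:sgd}
Suppose Assumption~\ref{ass:dist} holds, and take the parameters of
Theorem~\ref{thm:erm}. With probability at least $1-2\delta$, online SGD
satisfies
\[
  \frac1T\sum_{t=1}^T\err(W_t)\le3\eps.
\]
\end{theorem}

Replacing $(\eps,\delta)$ by $(\eps/3,\delta/3)$ gives Theorem~4.1 of
\citet{jt}: for a constant step size, width $\Omega(L/\gamma^8)$ and
$\Theta(L/(\gamma^2\eps))$ examples yield average test error $\eps$.

Lemmas~\ref{lem:init} and~\ref{lem:descent} apply as stated, and bound the total
loss along the stream. Since each mistake costs at least $\ln2$, Markov's
inequality converts this into a bound on the test error. This last step is a
standard online-to-batch argument (cf.\ \citealp{zhang}). The details are in
Appendix~\ref{app:sgd}.

\section{On separability}\label{sec:sep}

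The original proof begins by showing that some matrix $U$ has
$\ip{\nabla p_i(W_0)}U>0$ for every $i$ \citep[Lemma~2.3]{jt}. No proof of
Theorem~\ref{thm:erm} can begin this way, because the statement is false at
widths that do not grow with $n$.

\begin{proposition}\label{prop:sep}
Fix any width $m$. There is a sequence of training sets, all satisfying
Assumption~\ref{ass:sample} with $\gamma=1/\sqrt8$, for which the probability
that $\nabla p_i(W_0)=0$ for some $i$ tends to one.
\end{proposition}

Appendix~\ref{app:sep} gives the construction. Lemma~\ref{lem:init} tolerates
such examples because it controls only an average. The proposition is not used
in the other proofs.

\section{Open problems}\label{sec:open}

The width enters our proof only through the inequality $\rho\le\gamma^2/16$,
which lets every unit near its threshold switch in the least favorable way. Can
an equally short argument improve the resulting factor $\gamma^{-8}$, for the
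same initialization and step sizes? It would also be useful to have a comparably
short proof of the $\widetilde O(1/(n\gamma^2))$ test error of \citet{lei}.

\appendix

\section{Proofs for Section~\ref{sec:erm}}\label{app:erm}

We use the lemma of \citet{hoeffding}: if $Y$ takes values in an interval of
length $1$, then $\E e^{-uY}\le e^{-u\E Y+u^2/8}$ for every real $u$.

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Fix $i$, and put $z_s:=\ip{w_{s,0}}{x_i}\sim\cN(0,1)$ and
$v_s:=y_i\ip{\bar v(w_{s,0})}{x_i}\in[-1,1]$. Then
\[
  \ip{\nabla p_i(W)}{\barW}
  =\frac1{\sqrt m}\sum_{s=1}^m\one[\ip{w_s}{x_i}>0]\,(y_ia_sz_s+rv_s).
\]
For $W\in\cW$, the indicator equals $\one[z_s>0]$ unless $|z_s|\le\rho$, and in
that case the factor in parentheses has absolute value at most $\rho+r$. Hence
$h_i\ge\frac1{\sqrt m}\sum_s(X_s+Y_s)$, where the pairs
\[
  X_s:=y_ia_s\sigma(z_s),\qquad
  Y_s:=rv_s\one[z_s>0]-(\rho+r)\one[|z_s|\le\rho]
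\]
are i.i.d.\ over $s$.

The law of $X_s$ is an equal mixture of the point mass at $0$ and $\cN(0,1)$, so
$\E e^{-uX_s}\le e^{u^2/2}$. By \eqref{eq:consts}, we have
$|Y_s|\le3\rho\le1/2$ and $\Prob[|z_s|\le\rho]\le\sqrt{2/\pi}\,\rho\le\gamma^2/20$.
Since $\rho+r\le5r/\gamma$, the margin condition \eqref{eq:margin} gives
\[
  \E Y_s\ge r\gamma-\frac{5r}\gamma\cdot\frac{\gamma^2}{20}
  =\frac{3r\gamma}4=\frac{3\kappa}{\sqrt m}.
\]
Take $u:=2\theta/\sqrt m$. By independence, Cauchy--Schwarz and Hoeffding's
lemma,
\[
  \E e^{-\theta h_i}
  \le\big(\E e^{-uX_1}\cdot\E e^{-uY_1}\big)^{m/2}
  \le\exp\Big(\frac m2\Big(\frac{5u^2}8-\frac{3\kappa u}{\sqrt m}\Big)\Big)
  =e^{5\theta^2/4-3\kappa\theta}.
\]
Now apply Markov's inequality to the $\theta$-th power of the average, followed
by Jensen's inequality, which is valid because $\theta\ge1$:
\[
  \Prob\Big[\frac1n\sum_ie^{\kappa-h_i}>\frac\eps8\Big]
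  \le\Big(\frac8\eps\Big)^{\theta}\frac1n\sum_i\E e^{\theta(\kappa-h_i)}
  \le e^{\theta(\ln(8/\eps)+5\theta/4-2\kappa)}
  \le e^{-\theta^2/2}=\delta.
\]
The last inequality uses $2\kappa\ge2\theta+\ln(8/\eps)$, from
\eqref{eq:consts}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:update}, each row of $W_{\tau+1}-W_\tau$ has norm at most
$\eta Q_\tau/\sqrt m$. In particular
$\|W_{\tau+1}-W_\tau\|_F^2\le\eta^2Q_\tau^2\le\eta R_\tau$, because
$\eta Q_\tau\le1$ and $Q_\tau\le R_\tau$.

We induct on $t\le T$, assuming that $W_\tau\in\cW$ for all $\tau<t$. For such
$\tau$, homogeneity and the definition of $h_i$ give
$\ip{\nabla p_i(W_\tau)}{W_\tau-\barW}\le p_i(W_\tau)-h_i$. Expanding the square
and applying \eqref{eq:tangent},
\begin{align*}
  \|W_{\tau+1}-\barW\|_F^2-\|W_\tau-\barW\|_F^2
  &\le2\eta\avg_{i\in B_\tau}\Big[g(p_i(W_\tau))\big(p_i(W_\tau)-h_i\big)\Big]
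    +\eta R_\tau\\
  &\le2\eta H_\tau-\eta\big(R_\tau+2\kappa Q_\tau\big).
\end{align*}
Summing over $\tau<t$ and using \eqref{eq:consts},
\[
  \eta\sum_{\tau<t}\big(R_\tau+2\kappa Q_\tau\big)
  \le\|W_0-\barW\|_F^2+\frac{\eta\eps T}4\le2\lambda^2.
\]
Therefore each row of $W_t-W_0$ has norm at most
$\eta\sum_{\tau<t}Q_\tau/\sqrt m\le\lambda^2/(\kappa\sqrt m)=\rho$, that is,
$W_t\in\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
On the event of Lemma~\ref{lem:init}, gradient descent has $H_t\le\eps/8$ for
all $t$. Lemma~\ref{lem:descent} then gives
$\sum_{t<T}\hR(W_t)\le2\lambda^2/\eta\le T\eps$, and $W_t\in\cW$ for all
$t\le T$.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

For bounded $A\subseteq\R^n$, let
$\Rad(A):=\frac1n\E\sup_{b\in A}\sum_i\xi_ib_i$, where the $\xi_i$ are
independent uniform signs. We use two textbook facts.
\begin{itemize}
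\item \emph{Contraction} \citep[Lemma~26.9]{ssbd}. If
$\phi_1,\dots,\phi_n:\R\to\R$ are $K$-Lipschitz, then
$\Rad\{(\phi_i(b_i))_i:b\in A\}\le K\Rad(A)$.
\item \emph{Uniform deviations} \citep[Theorem~3.3]{mohri}. Let $\cG$ be a class
of $[0,1]$-valued functions whose set of value vectors on any $n$ points has
$\Rad\le\beta$. With probability at least $1-\delta$ over $n$ i.i.d.\ points,
the mean of every function in $\cG$ exceeds its sample mean by at most
$2\beta+\sqrt{\ln(1/\delta)/(2n)}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Condition on the initialization, and let
$\cG:=\{(x,y)\mapsto g(yf(x;W)):W\in\cW\}$. Contract the $\frac14$-Lipschitz
maps $b\mapsto g(y_ib)$, split the supremum over the rows, and contract the
$1$-Lipschitz maps $b\mapsto a_s\sigma(\ip{w_{s,0}}{x_i}+b)$. On any $n$
examples, this bounds the complexity of $\cG$ by
\begin{align*}
  \frac1{4n\sqrt m}\sum_{s=1}^m\E\sup_{\|u\|_2\le\rho}
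     \sum_i\xi_ia_s\sigma(\ip{w_{s,0}+u}{x_i})
  &\le\frac{\sqrt m}{4n}\,\E\sup_{\|u\|_2\le\rho}\sum_i\xi_i\ip u{x_i}\\
  &=\frac{\rho\sqrt m}{4n}\,\E\Big\|\sum_i\xi_ix_i\Big\|_2
  \le\frac\lambda{\gamma\sqrt n},
\end{align*}
since $\E\|\sum_i\xi_ix_i\|_2^2=n$.

The sample satisfies Assumption~\ref{ass:sample} almost surely. By
Theorem~\ref{thm:erm}, with probability at least $1-\delta$ we have $W_k\in\cW$
and $\hR(W_k)\le\eps$. Intersect this event with the uniform deviation bound for
$\cG$. As $\one[z\le0]\le2g(z)$ and $g\le\ell$,
\[
  \err(W_k)\le2\,\E_{(x,y)\sim\cD}\,g(yf(x;W_k))
  \le2\bigg(\eps+\frac{2\lambda}{\gamma\sqrt n}
  +\sqrt{\frac{\ln(1/\delta)}{2n}}\bigg).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:sgd}}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Here $\sum_{t<T}H_t=\sum_{i=1}^Te^{\kappa-h_i}$. Apply Lemma~\ref{lem:init}
conditionally on the $T$ examples, and then Lemma~\ref{lem:descent}. With
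probability at least $1-\delta$, we get
$\sum_{t<T}R_t\le2\lambda^2/\eta\le T\eps$.

Let $\mathcal F_t$ be generated by the initialization and the first $t$
examples, so that $W_t$ is $\mathcal F_t$-measurable. The loss $R_t$ is
nonnegative, and it is at least $\ln2$ when $p_{t+1}(W_t)\le0$. Hence
\[
  \E\big[e^{-R_t}\mid\mathcal F_t\big]\le1-\tfrac12\err(W_t)\le e^{-\err(W_t)/2}.
\]
Iterating gives $\E\exp\big(\sum_{t<T}(\err(W_t)/2-R_t)\big)\le1$. By Markov's
inequality, the exponent is at most $\ln(1/\delta)=\theta^2/2$ with probability
at least $1-\delta$. On both events, using $\err(W_T)\le1$ and
$\theta^2+1\le2\lambda^2\le T\eps$,
\[
  \sum_{t=1}^T\err(W_t)\le2T\eps+\theta^2+1\le3T\eps.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:sep}}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
In dimension $d=k+1$, take all examples $(x,y)$ with
$x=(y,u/\sqrt k)/\sqrt2$, where $y\in\{-1,+1\}$ and $u\in\{-1,+1\}^k$. The
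constant map $\bar v\equiv(1,0,\dots,0)$ satisfies \eqref{eq:margin} with
$\gamma=1/\sqrt8$.

Write $w_{s,0}=(b_s,c_{s,1},\dots,c_{s,k})$, and consider the example with $y=1$
and $u_j=-\operatorname{sign}(\sum_sc_{s,j})$. For each $s$, the variables
$u_jc_{s,j}$ are i.i.d.\ over $j$. By symmetry among the rows, their mean is
$-\frac1m\E|\sum_{s'}c_{s',1}|<0$. The law of large numbers shows that
\[
  \sqrt2\,\ip{w_{s,0}}x=b_s+\frac1{\sqrt k}\sum_{j=1}^ku_jc_{s,j}
\]
tends to $-\infty$ in probability as $k\to\infty$. Since $m$ is fixed, all $m$
units are inactive on this example with probability tending to one, and then its
gradient vanishes.
\end{proof}

\end{document}
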